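\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Sgn}{\operatorname{Sgn}}
\newcommand{\col}{\operatorname{col}}

\title{\LARGE \bf Robust $\mathcal O(1/t^2)$ Dynamics for Subnetwork Bilinear Zero-Sum Games with Distributed Damping Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether Nash equilibrium seeking in two-subnetwork bilinear zero-sum games can be accelerated and robust at once. Li, Pavel, and Malikopoulos obtained structural robustness by restarting, with a quadratic rate between consecutive resets. We show that, in elapsed time, their algorithm guarantees no rate $t^{-1-\delta}$ with $\delta>0$. We then replace the resets by a distributed feedback law for the damping, which needs only the number of agents and a bound on the norm of one saddle point. The resulting dynamics is uniformly globally asymptotically stable and structurally robust for merely convex costs, even when all equilibria lie on the boundary. With an equilibrium in the relative interior, its duality gap is $\mathcal O(1/t^2+\epsilon)$ at all times under persistent disturbances of small size $\epsilon$ in every state. The exponent of $\epsilon$ is optimal.
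\end{abstract}

\section{INTRODUCTION}

In a two-subnetwork zero-sum game, two teams of agents compete over a common payoff, and the members of each team must agree on a strategy through local communication. The model describes, for example, power allocation against an adversary \cite{gc}. An algorithm that seeks a Nash equilibrium (NE) of such a game should converge quickly, and it should tolerate errors that never die out.

Fast rates are known for primal-dual versions of Nesterov's dynamics \cite{sbc}. They reduce the duality gap as $\mathcal O(1/t^2)$ in network optimization \cite{zeng} and in subnetwork games \cite{lpm}. For unconstrained bilinear saddle problems, He and Fang \cite{hf} recently proved convergence of the trajectories and an $o(1/t^2)$ gap. These systems apply a gain proportional to $t$ to the coupling term. Moreover, the perturbation results that retain the rate of Nesterov's dynamics ask the error to decay, for instance by $\int t\|e(t)\|dt<\infty$ \cite{acpr,sa}.

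Persistent errors call for uniform stability, which Nesterov's dynamics lacks \cite{pl}. It can be restored by restarting \cite{pl,op}, or by switching to the heavy-ball method near the solution \cite{hs}. The work closest to ours is that of Li, Pavel, and Malikopoulos \cite{lpm}. For strictly convex costs and an NE in the relative interior, their Theorem 2 asserts robust stability of a restarted algorithm. It bounds the gap by $c_j/\tau^2$, where $\tau$ is a bounded timer and $c_j\to0$ at an unspecified speed as the number $j$ of resets grows. A separate line of research generates the damping by feedback \cite{abc,kls,mco,zslt}. For convex minimization with known optimal value, \cite{mco} obtains $o(t^{-2+\delta})$ for every $\delta>0$ along bounded undisturbed trajectories.

This paper makes two contributions. a) We prove that the algorithm of \cite{lpm} is not accelerated in elapsed time: its gap can decay more slowly than $t^{-1-\delta}$ for any $\delta>0$. b) We design a time-invariant distributed algorithm that has the robust stability property of \cite{lpm} without strict convexity or interiority. Under interiority, its gap and its squared optimality residual are $\mathcal O(1/t^2+\epsilon)$ for all $t$, uniformly over bounded sets of initial states and over disturbances of size $\epsilon$. Thus errors do not accumulate, and no gain grows with time. To our knowledge, no earlier dynamics for merely convex-concave games has these properties together. Remarks \ref{rem:ass} and \ref{rem:cost} state what the design requires beyond \cite{lpm}.

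\section{MATHEMATICAL PRELIMINARIES}

\emph{Notation:}
We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $|z|_{\mathcal A}$ for the distance from $z$ to $\mathcal A$, and $\col\{\cdot\}$ for stacking. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on time or on the disturbance.

\emph{Convex Analysis:}
Let $Z$ be nonempty, closed and convex, with projection $\Pi_Z$ and normal cone $\mathcal N_Z$. The map $\Pi_Z$ is nonexpansive, and $\frac12|v|_Z^2$ has the continuous gradient $v-\Pi_Zv\in\mathcal N_Z(\Pi_Zv)$. Let $P$ be an orthogonal projector with $\xi^\circ+r_0(\mathbb B\cap\ran P)\subset Z$. Testing a normal vector against this ball gives
\begin{equation}\label{normal}
\ip{\nu}{\chi-\xi^\circ}\ge r_0\|P\nu\|,\quad \forall\chi\in Z,\ \nu\in\mathcal N_Z(\chi).
\end{equation}

\emph{Hybrid Dynamical System:}
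Our algorithm is a hybrid system \cite{gst} with no jumps, that is, an inclusion $\dot z\in\mathcal F(z)$. Its perturbation is
\begin{equation}\label{pert}
\dot z\in\mathcal F(z+e)+e',\qquad \|e(t)\|,\|e'(t)\|\le\epsilon,
\end{equation}
with $e,e'$ measurable. As in \cite{lpm}, we call a compact set $\mathcal A$ robustly uniformly globally asymptotically stable (R-UGAS) if some $\beta\in\mathcal{KL}$ has two properties. First, $|z(t)|_{\mathcal A}\le\beta(|z(0)|_{\mathcal A},t)$ for all solutions when $\epsilon=0$. Second, for any $\Delta,\delta>0$ there is $\epsilon^*>0$ such that all solutions with $|z(0)|_{\mathcal A}\le\Delta$ and $\epsilon\le\epsilon^*$ obey $|z(t)|_{\mathcal A}\le\beta(|z(0)|_{\mathcal A},t)+\delta$. We use the following case of \cite[Thms.~6.30 and 7.12, Lem.~7.20]{gst}.

\begin{lemma}\label{lem:gst}
Let $\mathcal F$ be outer semicontinuous and locally bounded, with nonempty convex values. If a compact set $\mathcal A$ is stable for $\dot z\in\mathcal F(z)$, and every maximal solution is bounded and converges to $\mathcal A$, then $\mathcal A$ is R-UGAS.
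\end{lemma}

\emph{Graph Theory:}
Let $E$ be the oriented node-edge incidence matrix of a connected graph on $n$ nodes, so that $1_n^\top E=0$. For $a\in\mathbb R^n$ with mean $\bar a$, put $\hat a=a-\bar a1_n$. Then
\begin{equation}\label{graph}
\|E^\top a\|_1\ge\max_ka_k-\min_ka_k\ge2\|\hat a\|/\sqrt n .
\end{equation}
The set-valued sign $\Sgn$ acts entrywise, with $\Sgn(0)=[-1,1]$.

\section{PROBLEM STATEMENT}

We adopt the model of \cite{lpm}. A connected undirected network $\mathcal G$ of $n=n_1+n_2$ agents is formed by two connected subnetworks $\mathcal G_1,\mathcal G_2$ and the edges between them. Agent $i$ of $\mathcal G_1$ chooses $x_i\in X_i\subset\mathbb R^{N_1}$, and agent $j$ of $\mathcal G_2$ chooses $y_j\in Y_j\subset\mathbb R^{N_2}$. These sets are closed and convex, with products $X$ and $Y$. Let $\mathcal L_l$ be the Laplacian of $\mathcal G_l$ and $L_l=\mathcal L_l\otimes I_{N_l}$. The game is
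\begin{equation}\label{game}
\min_{x\in X,\,L_1x=0}\ \max_{y\in Y,\,L_2y=0}\ \tilde f(x)+x^\top By-\tilde g(y),
\end{equation}
where $\tilde f(x)=\sum_if_i(x_i)$, $\tilde g(y)=\sum_jg_j(y_j)$, and block $(i,j)$ of $B$ vanishes unless $i$ and $j$ are neighbors. Its augmented Lagrangian, minimized in $(x,\mu)$ and maximized in $(y,\lambda)$, is
\begin{align*}
S(x,\lambda,y,\mu)={}&\tilde f(x)+x^\top By-\tilde g(y)+\lambda^\top L_1x\\
&-\mu^\top L_2y+\tfrac12x^\top L_1x-\tfrac12y^\top L_2y .
\end{align*}

Index all agents by $k$. Let $\xi_k$ be $\col\{x_i,\lambda_i\}$ or $\col\{y_j,\mu_j\}$, ranging over $Z^0_k=X_i\times\mathbb R^{N_1}$ or $Z^0_k=Y_j\times\mathbb R^{N_2}$, and let $Z^0=\prod_kZ^0_k\subset\mathbb R^N$. Define
$$h(\xi)=\tilde f(x)+\tilde g(y)+\tfrac12x^\top L_1x+\tfrac12y^\top L_2y$$
and $F(\xi)=\nabla h(\xi)+K\xi$. Here $K$ is the skew-symmetric matrix that, in the order $(x,\lambda,y,\mu)$, is given by
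$$K\xi=\col\{L_1\lambda+By,\,-L_1x,\,L_2\mu-B^\top x,\,-L_2y\}.$$
A point $\xi^\star\in Z^0$ is a saddle point of $S$ exactly when $-F(\xi^\star)\in\mathcal N_{Z^0}(\xi^\star)$, and then $(x^\star,y^\star)$ is an NE. The duality gap of \cite{lpm} is
\begin{align*}
\Gamma(\xi)&:=S(x,\lambda^\star,y^\star,\mu)-S(x^\star,\lambda,y,\mu^\star)\\
&\phantom{:}=h(\xi)-h(\xi^\star)+\ip{K\xi^\star}{\xi-\xi^\star}.
\end{align*}
For convex $h$, skew-symmetry gives
\begin{equation}\label{gap}
0\le\Gamma(\xi)\le\ip{F(\xi)}{\xi-\xi^\star},\quad\forall\xi\in Z^0 .
\end{equation}

The first assumption below suffices for robust stability. The second is used only for the rate.

\begin{assumption}\label{as1}
Each $f_i$ and $g_j$ is convex and continuously differentiable on its strategy set, with a gradient that is Lipschitz on bounded subsets. The agents share a number $\rho$ such that $\max_k\|\xi_k^\circ\|<\rho$ for some saddle point $\xi^\circ$.
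\end{assumption}

\begin{assumption}\label{as2}
The pair $(x^\circ,y^\circ)$ belongs to the relative interior of $X\times Y$.
\end{assumption}

\begin{remark}\label{rem:ass}
Every game covered by \cite{lpm} satisfies both assumptions for all large $\rho$, and we also allow linear costs and multiple equilibria. The algorithm of \cite{lpm} does not need to know $\rho$, whereas ours does. Any overestimate works. For example, let $X$ and $Y$ be bounded with an interior NE. Then $L_1\lambda^\circ=-\nabla\tilde f(x^\circ)-By^\circ$, so the least-norm multiplier is bounded by $\max_{X\times Y}\|\nabla\tilde f(x)+By\|$ divided by the algebraic connectivity of $\mathcal G_1$. The same applies to $\mu^\circ$.
\end{remark}

With Euclidean generating functions and synchronized timers, the algorithm of \cite{lpm} flows according to
\begin{equation}\label{old}
\dot\xi=\frac r\tau(\Pi_{Z^0}\zeta-\xi),\quad
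\dot\zeta=-\frac\tau r\big(\nabla h(\xi)+K\Pi_{Z^0}\zeta\big).
\end{equation}
Its resets keep $\tau$ in $[T_0,T]$ and leave $(\xi,\zeta)$ unchanged. Our first theorem limits the speed of \eqref{old}, and also the accuracy of any method under disturbances.

\begin{theorem}\label{thm:low}
Let $\kappa\ge4$ be even. Consider \eqref{game} with $n_1=n_2=1$, $X=Y=[-1,1]$, $B=0$, $f_1(x)=x^\kappa/\kappa$ and $g_1(y)=y^2/2$.
\begin{enumerate}[i)]
\item For all $r>0$ and $T>T_0>0$, some solution of \eqref{old} with $\xi(0)=\zeta(0)\in Z^0$ satisfies $\Gamma(\xi(t))\ge c(1+t)^{-\kappa/(\kappa-2)}$.
\item Suppose that an algorithm accesses $f_1$ only through its gradient, and converges to the NE when $f_1$ is replaced by $f_1(x)-\epsilon x$, where $0<\epsilon<1$. On the original game with the gradient error $-\epsilon$, its gap tends to $\epsilon^{\kappa/(\kappa-1)}/\kappa$.
\end{enumerate}
\end{theorem}

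\emph{Proof:}
Here $\Gamma=x^\kappa/\kappa+y^2/2$.

i) Let $v$ be the $x$-component of $\zeta$. Take $x(0)=v(0)=x_0\in(0,1)$ with $x_0^{\kappa-2}<r^2/(4T^2)$. On the set $\{0<x/2\le v\le x\le x_0\}$ we have $\dot v=-\tau x^{\kappa-1}/r$ and $-rx/(2T_0)\le\dot x\le0$. At $v=x$, $\dot v-\dot x<0$. At $v=x/2$,
$$\dot v-\dot x/2=rx/(4\tau)-\tau x^{\kappa-1}/r>0 .$$
Hence the set is forward invariant and $\dot v\ge-(T/r)(2v)^{\kappa-1}$. Integration yields $x\ge v\ge c(1+t)^{-1/(\kappa-2)}$.

ii) The disturbed run is an exact run on the modified game, whose NE is $(\epsilon^{1/(\kappa-1)},0)$.
$\hfill\square$

These games meet all the hypotheses of \cite{lpm}, and both exponents tend to $1$ as $\kappa\to\infty$. The quadratic rate of \cite[Thm.~2]{lpm} therefore holds only in terms of the timer. Moreover, no error floor $\mathcal O(\epsilon^{1+\delta})$ with $\delta>0$ is possible over the whole class. This leads us to seek the bound $\mathcal O(1/t^2+\epsilon)$.

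\section{DISTRIBUTED ACCELERATED ALGORITHM WITH COORDINATED DAMPING}

The loss in Theorem \ref{thm:low} comes from the bounded timer. We let the timers grow without bound, and wind them back continuously whenever local residuals are large.

\subsection{Dynamics with Damping Feedback}

Let $\Omega=\{\xi:\max_k\|\xi_k\|\le\rho\}$, $Z_k=Z_k^0\cap\rho\mathbb B$ and $Z=Z^0\cap\Omega$. Let $P_k$ be the orthogonal projector onto the subspace parallel to the affine hull of $Z_k$. Set
$$P={\rm diag}\{P_k\},\qquad A=PKP,\qquad Q=A^\top A-A .$$
When $X$ and $Y$ have interior points, $P=I$. The matrix $A$ is skew-symmetric and couples only neighbors. For a saddle point $\xi^\star\in Z$ and its gap $\Gamma$,
\begin{equation}\label{PF}
PF(\xi)=P\nabla\Gamma(\xi)+A(\xi-\xi^\star),\quad\forall\xi\in Z .
\end{equation}

Besides $\xi_k$, agent $k$ stores a momentum $p_k$, a filter state $q_k$ and a scalar damping $a_k$. For $z=(\xi,p,q,a)$ in $\mathcal C:=Z\times\mathbb R^{2N}\times[0,\frac12]^n$, define the signals
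\begin{equation}\label{signals}
\begin{aligned}
\omega&=q-Q^\top\xi,\qquad\ \ \ell=\omega-\Pi_\Omega\omega,\\
s&=A(\xi-\omega),\qquad d=Q(\xi-\omega)=-(I+A)s,\\
m_k&=p_k-\Pi_{\rho a_k\mathbb B}\,p_k,\\
\chi_k&=\Pi_{Z_k}\big((1-a_k)\xi_k+m_k-F_k(\xi)-d_k\big),\\
\gamma_k&=(1-a_k)\xi_k+m_k-\chi_k,\\
\theta_k&=\min\Big\{\frac14,\ \frac{\|m_k\|^2+\|s_k\|^2}{28\rho^2}\Big\}.
\end{aligned}
\end{equation}
The flow map $\Psi$ is given on $\mathcal C$ by
\begin{equation}\label{flow}
\begin{aligned}
\dot\xi_k&=\chi_k-\xi_k,&\dot p_k&=-\gamma_k-a_km_k,\\
\dot q_k&=a_kd_k-\ell_k,\quad&\dot a_k&=\theta_k-a_k^2 .
\end{aligned}
\end{equation}
Every signal in \eqref{signals} is globally Lipschitz on $\mathcal C$. Hence $\Psi$ has linear growth, and for $z,z'\in\mathcal C$,
\begin{equation}\label{lip}
\|\Psi(z)-\Psi(z')\|\le C(1+\|z'\|)\|z-z'\| .
\end{equation}

\begin{remark}
The timer $\tau_k=1/a_k$ obeys $\dot\tau_k=1-\tau_k^2\theta_k$ under \eqref{flow}. Feeding kinetic energy into the friction is the thermostat idea used in \cite{kls}. The pair $(\xi,p)$ is modeled on the first-order form of Hessian-driven damping \cite{aabr}. The correction $d$ makes $P(F+d)$ a gradient field on $Z$ for frozen $q$, and so replaces the growing gain of \cite{zeng,hf}. Terms quadratic in the coupling matrix also appear in the discrete method of \cite{kgr}. The dead zone in $m_k$ offsets the energy injected when $a_k$ increases, and $\ell$ stops $q$ from drifting along $\ker A$.
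\end{remark}

\subsection{Distributed Coordination of the Damping}

The agents synchronize their dampings by the signum protocol of distributed average tracking \cite{ccr}. With $E$ the incidence matrix of $\mathcal G$, the complete algorithm is
\begin{equation}\label{alg}
\begin{aligned}
\dot z\in\mathcal F(z):={}&\Psi(\Pi_{\mathcal C}z)+\Pi_{\mathcal C}z-z\\
&-\col\{0_{3N},\,nE\Sgn(E^\top a)\}.
\end{aligned}
\end{equation}
It is defined on the whole space, so disturbances may push the state out of $\mathcal C$. The agents play the feasible point $\Pi_Z\xi$. The map $\mathcal F$ has the regularity required in Lemma \ref{lem:gst}, and by linear growth all maximal solutions of \eqref{pert} are complete.

Let $\mathcal C_s=\{z\in\mathcal C:a=\alpha1_n\text{ for some }\alpha\}$, with coordinates $(\xi,p,q,\alpha)$. On $\mathcal C_s$, let $\Psi_s$ be the field \eqref{flow} with its last equation replaced by
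$$\dot\alpha=\bar\theta-\alpha^2,\qquad \bar\theta=\tfrac1n\textstyle\sum_k\theta_k .$$

\begin{remark}\label{rem:cost}
Computing \eqref{signals} takes four successive exchanges between neighbors, whatever the size of $\mathcal G$, and the two ends of an edge share one sign. By comparison, \cite{lpm} uses a single exchange and admits non-Euclidean mirror maps. Neither algorithm needs Lipschitz constants or the value of the game.
\end{remark}

\subsection{Main Results}

Assumption \ref{as1} is in force from now on. Let $\Xi$ be the set of saddle points of $S$ in $\Omega$, and define
$$\mathcal A=\{z:\ \xi\in\Xi,\ p=0,\ a=0,\ s=0,\ \ell=0\}\subset\mathcal C_s .$$
This set is nonempty (take $\omega=\xi=\xi^\circ$), and it is compact because $q=\omega+Q^\top\xi$ with $\omega\in\Omega$. We first check that the restriction to $\Omega$ creates no spurious solutions.

\begin{lemma}\label{lem:trunc}
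$\Xi=\{\xi\in Z:-F(\xi)\in\mathcal N_Z(\xi)\}$.
\end{lemma}

\emph{Proof:}
The inclusion $\subset$ follows from $Z\subset Z^0$. For the converse, choose $r_0>0$ with $\xi^\circ+r_0\mathbb B\subset\Omega$. Since $Z^0$ meets the interior of $\Omega$, we can write $-F(\xi)=\nu_0+\nu_1$ with $\nu_0\in\mathcal N_{Z^0}(\xi)$ and $\nu_1\in\mathcal N_\Omega(\xi)$. By \eqref{gap} and \eqref{normal}, $0\le\ip{F(\xi)}{\xi-\xi^\circ}\le-r_0\|\nu_1\|$. Thus $\nu_1=0$.
$\hfill\square$

The next lemma turns disturbances, disagreement and infeasibility into a single input to the synchronized system.

\begin{lemma}\label{lem:sync}
Let $z$ solve \eqref{pert} for the map \eqref{alg} with $\epsilon\le1/4$, and put $\eta(t)=\epsilon+|z(0)|_{\mathcal A}\exp(-t)$. There is a locally absolutely continuous curve $\tilde z$ in $\mathcal C_s$ with $\dot{\tilde z}=\Psi_s(\tilde z)+w$,
$$\|z-\tilde z\|\le C\eta,\qquad\|w\|\le C(1+\|\tilde z\|)\eta,$$
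and $w_\xi\in\ran P$. The constant $C$ does not depend on $z$.
\end{lemma}

\emph{Proof:}
Let $z^\flat=\Pi_{\mathcal C}(z+e)$, $\check e=e'-e$, and $b_k=a_k^\flat-(a_k^\flat)^2+\theta_k(z^\flat)\in[0,\frac12]$. For some $\sigma\in\Sgn(E^\top(a+e_a))$,
$$\dot\xi=\chi(z^\flat)-\xi+\check e_\xi,\qquad\dot a=b-a-nE\sigma+\check e_a .$$
We have $\ip{\hat a}{b}=\ip{\hat a}{b-\frac141_n}\le\frac{\sqrt n}4\|\hat a\|$ and $\ip{E^\top a}{\sigma}\ge\|E^\top a\|_1-2\|E^\top e_a\|_1$. By \eqref{graph},
\begin{align*}
\tfrac12\tfrac d{dt}\|\hat a\|^2&\le-\|\hat a\|^2-\big(\tfrac74\sqrt n-2\epsilon\big)\|\hat a\|+C\epsilon\\
&\le-\|\hat a\|^2-\|\hat a\|+C\epsilon .
\end{align*}
Therefore $\|\hat a(t)\|\le\max\{\|\hat a(0)\|\exp(-t),C\epsilon\}$. If $\epsilon=0$, then $\hat a$ vanishes in finite time.

Define $\tilde z=(\tilde\xi,p,q,\alpha1_n)$ by
$$\dot{\tilde\xi}=\chi(z^\flat)-\tilde\xi,\qquad\dot\alpha=\bar b-\alpha,$$
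with $\tilde\xi(0)=\Pi_Z\xi(0)$ and $\alpha(0)=\Pi_{[0,1/2]}\bar a(0)$. By convexity, $\tilde z$ stays in $\mathcal C_s$. The differences $\xi-\tilde\xi$ and $\bar a-\alpha$ decay at unit rate up to inputs of norm at most $2\epsilon$. Hence $\|z-\tilde z\|\le C\eta$, and $\|z^\flat-\tilde z\|\le C\eta$ by nonexpansiveness. The bound on $w$ now follows from \eqref{lip}. Finally, $w_\xi=\chi(z^\flat)-\chi(\tilde z)\in\ran P$.
$\hfill\square$

We now work on $\mathcal C_s$. Fix $\xi^\star\in\Xi$ and a nonempty closed convex set $W\subset(\xi^\star+\ker A)\cap\Omega$. Write
\begin{gather*}
\hat\xi=\xi-\xi^\star,\qquad\hat\omega=\omega-\Pi_W\omega,\\
u=\chi-\xi=m-\alpha\xi-\gamma,\qquad\nu=\gamma-F(\xi)-d .
\end{gather*}
By \eqref{signals}, $\nu\in\mathcal N_Z(\chi)$. In particular $\ip{\nu}{u}\ge0$, so
$$D:=\|\gamma\|^2+\|\ell\|^2+\tfrac12\ip{\nu}{u}$$
is a sum of nonnegative terms. Our Lyapunov function is
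\begin{equation}\label{V}
\begin{aligned}
V={}&\Gamma(\xi)+\tfrac12\|A\hat\xi\|^2+\tfrac12\|\hat\omega\|^2\\
&+\tfrac12\|m\|^2-\alpha\ip{p}{\xi^\star}+3n\rho^2\alpha^2 .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:V}
Let $V_0=\Gamma+\|A\hat\xi\|^2+\|\hat\omega\|^2+\|m\|^2+n\rho^2\alpha^2$. On $\mathcal C_s$, the function $V$ is continuously differentiable, $V_0/4\le V\le5V_0$, and
\begin{equation}\label{dV}
\ip{\nabla V}{\Psi_s}\le-D-\tfrac12n\rho^2\alpha^3 .
\end{equation}
\end{lemma}

\emph{Proof:}
Put $M=\sum_k\|m_k\|$. Since $\|p_k\|\le\|m_k\|+\rho\alpha$ and $\|\xi_k^\star\|\le\rho$,
\begin{equation}\label{pxi}
|\ip{p}{\xi^\star}|\le\rho M+n\rho^2\alpha .
\end{equation}
Thus $\alpha|\ip{p}{\xi^\star}|\le\frac14\|m\|^2+2n\rho^2\alpha^2$, which gives the two bounds on $V$.

For $\alpha\ge0$, the function $\frac12\|m_k\|^2=\frac12(\|p_k\|-\rho\alpha)_+^2$ has the continuous partial derivatives $m_k$ and $-\rho\|m_k\|$. Also, $\hat\omega$ differs from $\omega-\xi^\star$ by an element of $\ker A$, so $Q\hat\omega=Q\hat\xi-d$. Using \eqref{PF}, we find
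\begin{equation}\label{grad}
\begin{aligned}
P\nabla_\xi V&=P\nabla\Gamma+A^\top A\hat\xi-Q\hat\omega=PF+d,\\
\nabla_qV&=\hat\omega,\qquad\nabla_pV=m-\alpha\xi^\star=\gamma+u+\alpha\hat\xi,\\
\partial_\alpha V&=-\rho M-\ip{p}{\xi^\star}+6n\rho^2\alpha .
\end{aligned}
\end{equation}

We evaluate the four contributions to \eqref{dV}. Because $u\in\ran P$, that of $\xi$ is $\ip{\gamma-\nu}{u}$.

For $q$, note that $d\in\ran A=(\ker A)^\perp$ and $\ip{\xi-\omega}{d}=\|s\|^2$. Moreover, $\ip{\hat\omega}{\ell}\ge\|\ell\|^2$, since $\ell\in\mathcal N_\Omega(\Pi_\Omega\omega)$ and $W\subset\Omega$. Hence
$$\ip{\hat\omega}{\alpha d-\ell}\le\alpha\ip{d}{\hat\xi}-\alpha\|s\|^2-\|\ell\|^2 .$$

The contribution of $p$ equals
\begin{align*}
&-\|\gamma\|^2-\ip{\gamma}{u}-\alpha\ip{F+d+\nu}{\hat\xi}\\
&\qquad-\alpha\|m\|^2+\alpha^2\ip{\xi^\star}{m}.
\end{align*}
Here $\ip{F}{\hat\xi}\ge0$ by \eqref{gap}, and
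\begin{equation}\label{nu}
\ip{\nu}{\hat\xi}=\ip{\nu}{\chi-\xi^\star}-\ip{\nu}{u}\ge-\ip{\nu}{u}.
\end{equation}
As $\alpha\le\frac12$, these three contributions add up to at most
$$-D-\alpha(\|m\|^2+\|s\|^2)+\rho\alpha^2M .$$

By \eqref{pxi}, $5n\rho^2\alpha-2\rho M\le\partial_\alpha V\le7n\rho^2\alpha$. Since $0\le\bar\theta\le(\|m\|^2+\|s\|^2)/(28n\rho^2)$, the contribution of $\alpha$ is at most
$$\tfrac14\alpha(\|m\|^2+\|s\|^2)+2\rho\alpha^2M-5n\rho^2\alpha^3 .$$
Adding the last two displays and using $3\rho\alpha^2M\le\frac12\alpha\|m\|^2+\frac92n\rho^2\alpha^3$ proves \eqref{dV}.
$\hfill\square$

Inequality \eqref{dV} gives no rate by itself. We strengthen it by adding a cross term, in the manner of strict Lyapunov constructions \cite{mm} and of the anchor-function estimates in \cite{mco}.

\begin{lemma}\label{lem:strict}
Under Assumption \ref{as2}, take $\xi^\star=\xi^\circ$ and $W=(\xi^\circ+\ker A)\cap\Omega$. Then $\|PF(\xi)\|^2\le CV$ on $\mathcal C_s$. For each compact $\mathcal K\subset\mathcal C_s$, there are $c,C>0$ and a continuously differentiable $\Phi$ such that, on $\mathcal K$,
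\begin{gather}
\tfrac12V^{3/2}\le\Phi\le\tfrac32V^{3/2},\label{Phi}\\
\ip{\nabla\Phi}{\Psi_s+w}\le-cV^2+C\|w\|^2\label{dPhi}
\end{gather}
for every $w$ with $w_\xi\in\ran P$.
\end{lemma}

\emph{Proof:}
Choose $r_0>0$ with $\xi^\circ+r_0\mathbb B\subset\Omega$ and $\xi^\circ+r_0(\mathbb B\cap\ran P)\subset Z$. Let $r_1$ be the diameter of $\Omega$, and let $L_h>0$ be a Lipschitz constant of $\nabla h$ on $Z$. By \eqref{normal}, $P\nabla\Gamma(\xi^\circ)=PF(\xi^\circ)=0$.

\emph{Step 1: error bounds.}
Let $\xi\in Z$ with $\varphi:=\|P\nabla\Gamma(\xi)\|>0$, and set $\xi'=\xi^\circ-r_0P\nabla\Gamma(\xi)/\varphi\in Z$. Convexity gives $\ip{\nabla\Gamma(\xi)}{\xi'-\xi}\le-r_0\varphi$. So for $\vartheta\in[0,1]$,
$$0\le\Gamma(\xi+\vartheta(\xi'-\xi))\le\Gamma(\xi)-\vartheta r_0\varphi+\tfrac12L_hr_1^2\vartheta^2 .$$
The choice $\vartheta=r_0\varphi/(L_hr_1^2)$ is admissible because $\varphi\le L_hr_1$ and $r_0\le r_1$. It yields
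\begin{equation}\label{coco}
\|P\nabla\Gamma\|^2\le C\Gamma\quad\text{on }Z .
\end{equation}
Together with \eqref{PF}, this proves $\|PF\|^2\le CV$.

Next, let $\omega_1=\Pi_\Omega\omega$, let $\omega_2$ be the projection of $\omega_1$ onto $\xi^\circ+\ker A$, and let $r_2=\|\omega_1-\omega_2\|\le C\|A(\omega_1-\xi^\circ)\|$. The point $(r_0\omega_2+r_2\xi^\circ)/(r_0+r_2)$ lies in $\xi^\circ+\ker A$. It is also a convex combination of $\omega_1$ and a point of $\xi^\circ+r_0\mathbb B$, the latter with weight $r_2/(r_0+r_2)$. Hence it lies in $W$, within distance $r_1r_2/r_0$ of $\omega_1$. Since $A(\omega-\xi^\circ)=A\hat\xi-s$, we obtain
$$\|\hat\omega\|\le C(\|A\hat\xi\|+\|s\|+\|\ell\|).$$
By \eqref{PF}, $A\hat\xi=P\gamma-P\nu-d-P\nabla\Gamma$. With $R:=D+\|m\|^2+\|s\|^2+\alpha^2$, these two relations, \eqref{coco} and $V\le5V_0$ give
\begin{equation}\label{eb}
V\le C(\Gamma+\|P\nu\|^2+R).
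\end{equation}

\emph{Step 2: the cross term.}
Dots now denote derivatives along $\Psi_s$, and constants may depend on $\mathcal K$. We have
$$\tfrac d{dt}\ip{p}{\hat\xi}=\ip{p}{u}-\alpha\ip{m}{\hat\xi}-\ip{F+d+\nu}{\hat\xi}.$$
Since $Z$ is bounded, $\|p\|+\|u\|\le C\sqrt R$, and the first two terms are at most $CR$. Since $d\perp\ker A$, $|\ip{d}{\hat\xi}|\le C\|s\|\|A\hat\xi\|\le C\sqrt{RV}$. Using \eqref{gap}, the equality in \eqref{nu}, and \eqref{normal},
$$\tfrac d{dt}\ip{p}{\hat\xi}\le-\Gamma-r_0\|P\nu\|+CR+C\sqrt{RV}.$$
On $\mathcal K$ the vector $\nu$ is bounded, so $r_0\|P\nu\|\ge c\|P\nu\|^2$. By \eqref{eb} and Young's inequality, the right side is at most $-cV+CR$.

On $\mathcal K$ we also have $\|m\|^2+\|s\|^2\le C\bar\theta$. Hence, for a large enough constant $\Lambda$, the function $J=\ip{p}{\hat\xi}-\Lambda\alpha$ satisfies
\begin{equation}\label{J}
\dot J\le-c_1V+C_1(D+\alpha^2),\qquad|J|\le C_1\sqrt V,
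\end{equation}
with fixed $c_1,C_1>0$.

\emph{Step 3: the strict Lyapunov function.}
Set $\Phi=V^{3/2}+\delta VJ$ with $0<\delta\le1/(2C_1)$. Then \eqref{Phi} holds, and
$$\nabla\Phi=\big(\tfrac32\sqrt V+\delta J\big)\nabla V+\delta V\nabla J,$$
where the bracket lies in $[\sqrt V,2\sqrt V]$. By \eqref{dV} and \eqref{J},
\begin{align*}
\dot\Phi\le{}&-\sqrt V\big(D+\tfrac12n\rho^2\alpha^3\big)\\
&+\delta\big(-c_1V^2+C_1VD+C_1V\alpha^2\big).
\end{align*}
On $\mathcal K$, $VD\le C\sqrt VD$. Young's inequality gives
\begin{align*}
C_1V\alpha^2&=C_1(V^2)^{1/3}(\sqrt V\alpha^3)^{2/3}\\
&\le\tfrac12c_1V^2+C\sqrt V\alpha^3 .
\end{align*}
These constants do not depend on $\delta$. For small $\delta$, it follows that $\dot\Phi\le-\frac12\delta c_1V^2$.

Finally, $s=A\hat\xi-A\hat\omega$, so $\|d\|\le C\sqrt V$. All four expressions in \eqref{grad} are therefore bounded by $C\sqrt V$. When $w_\xi\in\ran P$, this implies $|\ip{\nabla\Phi}{w}|\le CV\|w\|$, and Young's inequality gives \eqref{dPhi}.
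$\hfill\square$

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider algorithm \eqref{alg} under Assumption \ref{as1}.
\begin{enumerate}[i)]
\item The set $\mathcal A$ is R-UGAS.
\item Let Assumption \ref{as2} hold as well, and let $\Gamma$ be the gap relative to $\xi^\circ$. For every $\Delta>0$ there are $\epsilon^*,C_\Delta>0$ such that each solution of \eqref{pert} with $|z(0)|_{\mathcal A}\le\Delta$ and $0\le\epsilon\le\epsilon^*$ satisfies, for all $t\ge0$,
\begin{equation}\label{rate}
\begin{aligned}
\Gamma(\Pi_Z\xi(t))+\|PF(\Pi_Z\xi(t))\|^2\qquad&\\
\le C_\Delta\Big(\frac1{(1+t)^2}+\epsilon\Big).&
\end{aligned}
\end{equation}
\end{enumerate}
\end{theorem}

\emph{Proof:}
i) Let $\epsilon=0$, and let $\tilde z$ be given by Lemma \ref{lem:sync}. Choose $z^\star\in\mathcal A$ nearest to $z(0)$, at distance $\delta_0$. Form $V$ from its component $\xi^\star$ and the set $W=\{\omega(z^\star)\}$, so that $V(z^\star)=0$. On $\mathcal C_s$, uniformly in $z^\star$,
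$$\|\nabla V\|\le C(1+\|z\|),\qquad\|z\|^2\le C(1+V).$$
Thus $V(\tilde z(0))\le C\delta_0(1+\delta_0)$. By Lemmas \ref{lem:sync} and \ref{lem:V}, along $\tilde z$,
\begin{equation}\label{gron}
\dot V\le-D-\tfrac12n\rho^2\alpha^3+C(1+V)\delta_0\exp(-t).
\end{equation}
It follows that $1+V(\tilde z(t))\le(1+V(\tilde z(0)))\exp(C\delta_0)$. All solutions are therefore bounded, and $\sup_tV(\tilde z(t))\to0$ uniformly as $\delta_0\to0$.

We claim that $V$ vanishes only at points of $\mathcal A$. If $V=0$, then $\alpha=0$, $p=m=0$, $\omega=\omega(z^\star)$ and $A\hat\xi=0$, whence $s=\ell=0$. Also, $\xi$ minimizes $\Gamma$ over $Z$, and $PF(\xi)=P\nabla\Gamma(\xi)$ by \eqref{PF}. So $-F(\xi)\in\mathcal N_Z(\xi)$, and $\xi\in\Xi$ by Lemma \ref{lem:trunc}. This proves the claim. Since $V$ is jointly continuous in $(z,z^\star)$, compactness shows that $|\tilde z|_{\mathcal A}$ is uniformly small when $V(\tilde z)$ is small. With $\|z-\tilde z\|\le C\delta_0$, this proves stability.

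For convergence, \eqref{gron} shows that $\|\gamma\|^2+\|\ell\|^2+\alpha^3$ is integrable along $\tilde z$. Both $\tilde z$ and its derivative are bounded, so all signals are uniformly continuous in time. Barbalat's lemma gives $\gamma,\ell,\alpha\to0$. As $w\to0$, the equation for $\alpha$ gives $\int_t^{t+1}\bar\theta\to0$, and hence $\bar\theta\to0$. Consequently $m,s,d,p,u\to0$. At any limit point of $\tilde z$ we thus have $\chi=\xi$ and $-F(\xi)=\nu\in\mathcal N_Z(\xi)$. By Lemma \ref{lem:trunc}, that point belongs to $\mathcal A$. Since $z-\tilde z\to0$, the solution converges to $\mathcal A$, and Lemma \ref{lem:gst} applies.

ii) By part i) and Lemma \ref{lem:sync}, there is $\epsilon^*\in(0,\frac14]$ such that the curves $\tilde z$ of all the solutions in question stay in one compact set $\mathcal K\subset\mathcal C_s$. Then $\|w\|\le C\eta$. Take $V$ and $\Phi$ from Lemma \ref{lem:strict}. Along $\tilde z$, for almost every $t$,
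$$\dot\Phi\le-c_2\Phi^{4/3}+C_2\big((1+t)^{-4}+\epsilon^2\big),$$
where $c_2,C_2>0$ depend only on $\Delta$, $\rho$, the game and the network. The function $\psi(t)=C_3((1+t)^{-3}+\epsilon^{3/2})$ satisfies
$$\dot\psi+c_2\psi^{4/3}\ge(c_2C_3^{4/3}-3C_3)\big((1+t)^{-4}+\epsilon^2\big).$$
Choose $C_3\ge\max_{\mathcal K}\Phi$ with $c_2C_3^{4/3}-3C_3\ge C_2$. Then $\Phi-\psi$ is nonpositive at $t=0$ and nonincreasing whenever it is positive. Hence $\Phi\le\psi$, and \eqref{Phi} gives
$$V(\tilde z(t))\le C\big((1+t)^{-2}+\epsilon\big).$$
By Lemmas \ref{lem:V} and \ref{lem:strict}, $\Gamma(\tilde\xi)+\|PF(\tilde\xi)\|^2\le CV(\tilde z)$. The left side is a Lipschitz function on $Z$, and $\|\Pi_Z\xi-\tilde\xi\|\le C\eta$. This proves \eqref{rate}.
$\hfill\square$

The vector $PF$ contains $-L_1x$ and $-L_2y$, so \eqref{rate} also bounds the consensus errors. It remains informative for linear costs, where the gap alone does not identify an NE. The bound covers all initial dampings, including zero, and disturbances in the dampings themselves. A gradient error of size $\epsilon$ is a disturbance with $\|e'\|\le\sqrt2\epsilon$, so Theorem \ref{thm:low} ii) shows that the power of $\epsilon$ cannot be raised.

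The rate is not produced by a rescaling of time. If $z(0)\in\mathcal C$ and $\epsilon=0$, then after a finite synchronization phase $z$ is a bounded solution of the autonomous, locally Lipschitz equation $\dot z=\Psi_s(z)$. The constant $C_\Delta$ does depend on the game, in particular on $r_0$ and on the smallest nonzero singular value of $A$.

\section{CONCLUDING REMARKS}

We showed that the periodic restarting of \cite{lpm} gives up acceleration in elapsed time, and that robustness does not require this loss. Distributed damping feedback yields robust stability for merely convex costs and, with a relatively interior NE, a gap of $\mathcal O(1/t^2+\epsilon)$ at all times. We leave open which rates hold for boundary equilibria, and whether the bound $\rho$ can be learned online without losing uniform stability.

\end{document}
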